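# Nonsmooth Convex Optimization from Noisy Comparisons without a Transfer Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** We minimize a convex Lipschitz function of $d$ variables from $N$ noisy pairwise comparisons. Kovalev, Stonyakin and Gasnikov obtained the error $\widetilde O(d^{3/2}/(\lambda\sqrt N))$ when the mean answer *equals* $\lambda$ times the objective gap. We prove the same bound when the advantage of the correct answer is merely *at least* that large. The noise may otherwise be adaptive and adversarial. More generally, if the advantage is bounded below by an unknown convex function $\psi$ of the gap, one algorithm attains $\widetilde O(d\,\psi^{-1}(\sqrt{d/N}))$ with $\widetilde O(d)$ batches of queries. In high dimension we prove a lower bound $\widetilde\Omega(d\,\psi^{-1}(1/\sqrt N))$. For Stochastic Order Oracles, the same estimator gives the optimal probit rates, up to logarithms, without Gaussian noise and without the earlier factor exponential in the signal-to-noise ratio.

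## 1 Introduction

The accuracy of a rater depends on more than the difference in quality between two items. It also varies with the pair, the rater and the time. A guarantee for learning from comparisons should therefore remain valid when some answers are more reliable than predicted. We ask for such a guarantee for the problem
$$\min_{x\in Q}f(x),\qquad Q\subset\mathbb R^d\text{ a convex body},$$
where $f$ is convex and Lipschitz, and a query $(x,y)\in Q\times Q$ returns one bit $O\in\{\pm1\}$.

**Two margin models.** Write $\Delta=f(x)-f(y)$. Kovalev, Stonyakin and Gasnikov [1] study *Preference Oracles*, whose mean answer is a fixed transfer function of $\Delta$. They obtain $\widetilde O(d^{3/2}/(\lambda\sqrt N))$ when this function is exactly $\lambda\Delta$. For nonlinear functions their rate is at best $N^{-1/4}$, or $N^{-1/3}$ under strong convexity. They also study *Stochastic Order Oracles* whose mean answer is a known probit function of $\Delta/\|x-y\|$. In both models we replace the formula for the mean by a one-sided inequality.

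**Our contribution.**

- **The rate $d^{3/2}/(\lambda\sqrt N)$ needs no transfer function** (Theorem 2, the main result). A lower bound on the advantage suffices, and the algorithm need not know it. An advantage of $\lambda|\Delta|^p$, $p\ge1$, gives the error $\widetilde O(d^{1+1/(2p)}(\lambda^2N)^{-1/(2p)})$. This rate was previously known for smooth, strongly convex objectives [2].
- **A lower bound for every margin** (Theorem 3). For the power law it is within $\widetilde O(d^{1/(2p)})$ of the upper bound. It also shows that the tolerance of Theorem 2 to systematic error is optimal up to logarithms.
- **The optimal budget exponent for the nonlinear links of [1]** (Corollary 1). All of them admit the rate $N^{-1/2}$, which [1] left open.
- **Order oracles with unknown noise** (Theorem 1). The factor $e^{\Omega(M^2/\sigma^2)}$ in [1, Theorem 2] is replaced by logarithms whenever $M\le\sigma\sqrt d$.

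**Related work.** The margin condition is due to Jamieson, Nowak and Recht [2]. Fixed transfer functions are studied in [3–6]. An exactly linear link simulates noisy values, and [1] uses this to invoke the method of [11]. For noisy values, the best published bounds are now $\widetilde O(d^{1.354}/\sqrt N)$ [7] and $\Omega(d^{5/4}/\sqrt N)$ [8]. That simulation is impossible under a margin condition, since exact comparisons satisfy the condition and reveal only the ordering.

Our proofs borrow several ideas. Contracting a Gaussian toward a comparator to obtain a quadratic surrogate comes from [9–11]. Rank-weighted Gaussian moments are used in evolution strategies [12], and cuts from a smoothed logarithm of the objective appear in [13]. Refining only undecided signs is a form of multilevel Monte Carlo [14]. Lemma 1 uses a weak form of an inequality in [15]. Our localization combines inscribed ellipsoids [16] with D-optimal design [17]. The lower bound adapts the hidden-direction obstruction for approximately convex functions [18].

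## 2 Setup and Main Definitions

Let $\mathbb B(r)\subseteq Q\subseteq\mathbb B(R)$, with Euclidean balls centered at the origin. The class $\mathcal F_\mu^M$ consists of the $M$-Lipschitz, $\mu$-strongly convex functions on $Q$, where $0\le\mu\le M/(8R)$. Write $f^*=f(x^*)=\min_Qf$, and put
$$L=\lceil C_0\log(2dNR/r)\rceil,\qquad \kappa=dL^2,$$
where $C_0$ is a sufficiently large universal constant. The letter $C$ denotes universal constants independent of $C_0$, so a spare power of $L$ absorbs any $C$.

**Definition 1.** The *advantage* of a query with $\Delta\ne0$ is $\operatorname{sign}(\Delta)\,\mathbb E[O\mid\text{past}]$. The past includes all earlier answers and all random choices made so far. Nothing is assumed when $\Delta=0$.

We use two elementary routines.

- $\mathsf{Test}(\alpha)$, for $0<\alpha\le1$, repeats a query $\lceil8L/\alpha^2\rceil$ times. It returns the sign of the average if its absolute value exceeds $\alpha/2$, and "?" otherwise. By the Azuma–Hoeffding inequality, the following holds except with probability $2e^{-L}$: it is not wrong if all advantages are nonnegative, and it is correct if they are all at least $\alpha$.
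- A *tournament* is a balanced knockout decided by such tests, with "?" resolved arbitrarily.

Our central object is a rank function. Let $X,X'\sim\mathcal N(0,I_d)$ be independent. For a Borel function $\phi:\mathbb R^d\to\mathbb R$ set
$$g(x)=\mathbb E\operatorname{sign}\big(\phi(x)-\phi(X')\big).$$
For $z\in\mathbb R^d$ write $x_a=(1-a)x+az$ and $\chi=\|x\|^2-d$. Define two polynomials in $x$:
$$U_z=\langle x,z\rangle-\chi,\qquad V_z=U_z+\frac{\langle x,z\rangle^2-\|z\|^2+(1-\chi)\langle x,z\rangle}{\kappa}.$$
Expectations and norms $\|\cdot\|_2$ of functions refer to the standard Gaussian measure.

**Lemma 1.** *Let $G$ be a Borel set and $\beta,a_0>0$. Suppose that $\phi(x_a)\le\phi(x)-\beta a\mathbf 1_G(x)$ for all $x$ and all $a\in[0,a_0]$. Put $S=-\mathbb E[gU_z]$. Then:*

*(i) $\mathbb P\big(X,X'\in G,\ |\phi(X)-\phi(X')|\le\delta\big)\le10\delta S/\beta$ for every $\delta>0$;*

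*(ii) if $\|z\|^2\le4d\kappa$, then $\|U_z\|_2+\|V_z\|_2\le CdL$ and $\mathbb E[gV_z]\le-S/2+e^{-L}$.*

Near-ties are the expensive comparisons. By (i), they can be frequent only when the signal $S$ is proportionally strong. The following estimator exploits this without knowing $S$.

Fix an integer $0\le J<L$. A *tester* receives a pair $(x,y)$ and a level $j\le J$, and returns $-1$, $0$, $1$ or "?", possibly adaptively. It is *valid* if two conditions hold:

- it returns $\operatorname{sign}(\phi(x)-\phi(y))$ when $|\phi(x)-\phi(y)|>2^{-j}$;
- it returns this sign or "?" when $|\phi(x)-\phi(y)|>2^{-J}$.

**Algorithm 1 (rank moments).** Draw $n=4^JL^4$ independent copies $(X_i,X_i')$ of $(X,X')$. Set $I_0=\{1,\dots,n\}$, $\omega_0=1/n$ and all $b_i=0$. For $j=0,\dots,J$:

1. Test each pair $i\in I_j$ at level $j$. If the answer is a number $s$, set $b_i=\omega_js$. Let $I_j'$ be the set of pairs that received "?".
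2. If $j<J$, draw a uniformly random subset $I_{j+1}\subseteq I_j'$ of size $\min\{|I_j'|,4^{-j-1}n\}$. Set $\omega_{j+1}=\omega_j|I_j'|/|I_{j+1}|$, with $0/0=0$.

Return the linear functional $\widehat{\mathbb E}[w]=\sum_ib_iw(X_i)$.

**Lemma 2.** *Let the tester be valid, and put $\Lambda=\max_{0\le j\le J}2^j\,\mathbb P(|\phi(X)-\phi(X')|\le2^{-j})$. For each fixed polynomial $w$ of degree at most three, with probability at least $1-Cne^{-L}$,*
$$\big|\widehat{\mathbb E}[w]-\mathbb E[gw]\big|\le L^22^{-J}(1+\Lambda)\|w\|_2 .$$

Both lemmas are proved in Appendix A.

## 3 Stochastic Order Oracles

**Assumption 1.** For some $\sigma>0$, every query with $\Delta\neq0$ has advantage at least $\frac12\min\{1,|\Delta|/(\sigma\|x-y\|)\}$.

The probit model of [1] satisfies this assumption. More generally, it holds for comparisons of $f(x)+\langle\xi,x\rangle$ whenever $\xi$ is symmetric and $\mathbb P(|\langle\xi,e\rangle|<\sigma s)\ge s/2$ for all unit vectors $e$ and $0<s\le1$. The noise may be anisotropic or heavy-tailed.

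**Algorithm 2.** If $N<dL^8$, output $0$. Otherwise let $J$ be the largest integer with $4^J\le N/(dL^8)$, and set $h=r/(80d^2LN)$ and $K=Q$. Repeat $dL$ times:

1. Let $c$ be the centroid of $K$. Run Algorithm 1 with $x$ representing the point $c+hx$, using $\mathsf{Test}(2^{-j-1})$ at level $j$. Pairs not contained in $Q$ receive "?".
2. Replace $K$ by $\{y\in K:\langle\widehat{\mathbb E}[x],y-c\rangle\le0\}$.

Output the winner of a tournament among the centroids, using $\mathsf{Test}(2^{-J})$.

**Theorem 1.** *Let $f\in\mathcal F_\mu^M$, let Assumption 1 hold, and put $\bar M=M+\sigma\sqrt d$. Algorithm 2 makes at most $N$ queries, and*
$$\mathbb Ef(\hat x)-f^*\le C\min\Big\{L^8\bar MR\sqrt{\frac dN},\ L^{16}\frac{d\bar M^2}{\mu N}\Big\}.$$

The proof is in Appendix C. When $M\le\sigma\sqrt d$, the bound is $\widetilde O(\min\{d\sigma R/\sqrt N,\ d^2\sigma^2/(\mu N)\})$. For the probit oracle, [1, Theorem 2(b)] gives the lower bound $\frac1{100}\min\{Mr,\ d\sigma r/\sqrt N,\ d^2\sigma^2/(\mu N)\}$. Our rate is therefore optimal up to logarithms in this regime when $R\asymp r$. The algorithm does not use $M$, $\mu$ or $\sigma$.

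## 4 Preference Oracles

**Assumption 2 (margin $\psi$).** For an unknown nondecreasing $\psi:(0,\infty)\to[-1,1]$, every query with $\Delta\ne0$ has advantage at least $\psi(|\Delta|)$.

Negative values of $\psi$ allow systematically wrong answers at small gaps. Table 1 compares the resulting rates with earlier work.

*Table 1. Dependence on $d$ and $N$ at high accuracy, without logarithms.*

| Work | Feedback | Objective | Upper bound | Lower bound |
|---|---|---|---|---|
| [1] | exactly linear link | nonsmooth convex | $d^{3/2}N^{-1/2}$ | $dN^{-1/2}$ |
| [7, 8] | unbiased values | nonsmooth convex | $d^{1.354}N^{-1/2}$ | $d^{5/4}N^{-1/2}$ |
| [1] | locally linear link | nonsmooth convex | $d^{3/4}N^{-1/4}$, or slower in $N$ | |
| [4] | odd smooth link | nonsmooth convex | $d^{1/2}N^{-1/4}$ | |
| [2] | margin $t^p$ | smooth, strongly convex | $d^{1+\frac1{2p}}N^{-\frac1{2p}}$ | $d^{\frac1{2p}}N^{-\frac1{2p}}$ |
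| **Here** | margin $t^p$, $p\ge1$ | nonsmooth convex | $d^{1+\frac1{2p}}N^{-\frac1{2p}}$ | $dN^{-\frac1{2p}}$ |

### 4.1 Arbitrary Margins

We maintain a convex set $K$ and a finite list $\mathcal Q$ of quadratic polynomials, which need not be convex. The sampling distribution comes from the program
$$\max_{c,\ \Sigma\succ0,\ A\succ0}\ \log\det\Sigma+\log\det A\quad\text{subject to}\quad
\begin{cases}c+A\mathbb B(1)\subseteq K,\\ q(c)+\frac12\operatorname{tr}(\Sigma\nabla^2q)\le0\quad(q\in\mathcal Q).\end{cases}\tag{P}$$
The second constraint bounds the mean of $q$ under a law with mean $c$ and covariance $\Sigma$. It is linear in the moment matrix
$$Y=\begin{pmatrix}1&c^\top\\ c&\Sigma+cc^\top\end{pmatrix},\qquad\det Y=\det\Sigma .$$
Hence (P) is a convex program in $(Y,A)$. An affine change of coordinates adds a constant to its objective.

**Algorithm 3.** Set $\gamma=L^{13}d^{3/2}/\sqrt N$, and output $0$ if $\gamma>1$. Otherwise set $J=\lceil\log_2(dL^5)\rceil$, $K=\mathbb B(R)$ and $\mathcal Q=\{\|x\|^2-R^2\}$. Repeat $dL^7$ times, stopping early if (P) is infeasible:

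1. Solve (P). Pass to *local coordinates*, in which $x$ represents $c+(\Sigma/(2\kappa))^{1/2}x$.
2. Run Algorithm 1. At level $j$ use $\mathsf{Test}(\gamma2^{-j})$ if both points lie in $Q$. Otherwise compare their distances to $Q$, without a query.
3. Compute $v=\widehat{\mathbb E}[x]$, $H=\widehat{\mathbb E}[xx^\top-I]$, $u=\widehat{\mathbb E}[(1-\chi)x]$ and $B=\max\{1,\|H\|_F,\|u\|/\sqrt d\}$. Define
$$\ell(z)=\widehat{\mathbb E}[U_z]=\langle v,z\rangle-\operatorname{tr}H,\qquad q(z)=\widehat{\mathbb E}[V_z]=\ell(z)+\frac{z^\top Hz+\langle u,z\rangle}\kappa .$$
4. Intersect $K$ with $\{\ell\le-B/L^2\}$, and add $q$ to $\mathcal Q$.

Output the winner of a tournament among the origin and all sampled points in $Q$, using $\mathsf{Test}(\gamma/L)$.

**Theorem 2.** *Let $f\in\mathcal F_0^M$ and let Assumption 2 hold. Algorithm 3 makes at most $N$ queries, in $O(dL^8)$ nonadaptive batches. For every $\tau>0$ such that*
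$$\psi(k\tau)\ge k\sqrt{d/N}\qquad\text{for all real }k\in[1,dL^{13}],\tag{1}$$
*its output satisfies*
$$\mathbb Ef(\hat x)-f^*\le14\max\{dL^{13}\tau,\ MR/N\}.$$

**Theorem 3.** *Let $\psi\le\frac12$ be nondecreasing, let $\nu=2\log(256N)$, and assume $d\ge36\nu$. Let $\tau>0$ satisfy $\psi(\tau)\le1/(16\sqrt N)$. For every algorithm with $N$ queries there are $f\in\mathcal F_\mu^M$ and an oracle with margin $\psi$ such that*
$$\mathbb Ef(\hat x)-f^*\ge\frac14\min\Big\{\frac{d\tau}{32\nu},\ \frac{Mr}{8\sqrt d},\ \frac{M^2}{128\mu d}\Big\}.$$

The proofs are in Appendices D and E.

**Discussion.** Three choices of $\psi$ show the scope of these bounds.

*Linear margin.* Take $\psi(t)=\min\{1,\lambda t\}$ with $2\lambda MR\le1$, as in [1]. If $N\ge d^3L^{26}$, then (1) holds with $\tau=\sqrt{d/N}/\lambda$, and
$$\mathbb Ef(\hat x)-f^*\le\frac{14L^{13}d^{3/2}}{\lambda\sqrt N}.$$
For smaller $N$ the right side exceeds $2MR$, so the bound is trivial. This extends the rate of [1, Theorem 3] from the linear oracle to every oracle that is at least as accurate. The ratio $R/r$ can be removed from $L$ by putting $Q$ in John's position, where $(r,R,M)$ becomes $(1,d,MR)$.

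*Power law.* Take $\psi(t)=\lambda\min\{t,T_0\}^p$ with $p\ge1$. Then (1) holds with $\tau=(d/(\lambda^2N))^{1/(2p)}$ as soon as $dL^{13}\tau\le T_0$. Together with Theorem 3 this gives the last row of Table 1.

*Systematic error.* Take $\psi(t)=\lambda(t-\tau_0)$, clipped to $[-1,\frac12]$. For $N\ge4d^3L^{26}$, condition (1) holds with $\tau=\tau_0+\sqrt{d/N}/\lambda$. The error is then $\widetilde O(d\tau_0+d^{3/2}/(\lambda\sqrt N)+MR/N)$. Theorem 3 shows that the term $d\tau_0$ is necessary, up to logarithms, in its range.

### 4.2 General Transfer Functions

The nonlinear links of [1] are unrestricted away from zero, so they need not have a useful margin. A preliminary test removes this difficulty.

**Corollary 1.** *Let $f\in\mathcal F_0^M$. Suppose that $\mathbb E[O\mid\text{past}]=\Psi(\Delta)$ and $|\Psi(t)-b-\lambda t|\le K_0|t|^{1+q}$ for $|t|\le T_0$, with known $\lambda,K_0,q,T_0,M>0$. There is $C'$, depending only on $\lambda,K_0,q,T_0$ and $MR$, with the following property. If $N\ge C'd^3L^{26}$, then $2N$ queries suffice for expected error $O(L^{13}d^{3/2}/(\lambda\sqrt N)+MR/N)$.*

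The proof is in Appendix F.

## 5 Conclusion

The rates that [1] derives from exact linear and probit formulas follow, up to logarithms, from one-sided bounds on the advantage. Convexity bounds the frequency of near-ties by the strength of the signal, and a multilevel estimator resolves only as many near-ties as are needed.

**Limitations and open problems.** For convex margins, Theorems 2 and 3 differ by a factor $d$ in the budget. We do not improve the exponent of [7] for an exactly linear link, and we do not know whether an exponent below $3/2$ is possible under a linear margin alone. We count queries only: centroids and (P) are computed exactly, and the powers of $L$ are not optimized.

---

# Supplementary Material

## A The Rank Function

### A.1 Proof of Lemma 1

*Step 1.* Let $\varphi$ be the Gaussian density and let $w$ be Lipschitz. A change of variables gives
$$\mathbb E[w(X)g(X_a)]=(1-a)^{-d}\int g(y)\,(w\varphi)\Big(\frac{y-az}{1-a}\Big)dy .$$
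Since $|g|\le1$, dominated convergence permits differentiation at $a=0$. This yields
$$\lim_{a\downarrow0}\frac{\mathbb E[w(X)(g(X)-g(X_a))]}a=-\mathbb E\big[g\cdot(wU_z+\langle\nabla w,x-z\rangle)\big].\tag{2}$$
For $w=1$ the limit is $S$. The hypothesis also gives $g(x_a)\le g(x)$ for all $x$ and $a\le a_0$.

*Step 2.* Take $a\le a_0$ with $b:=\beta a\le\delta$, and let $\pi_i=\mathbb P(X\in G,\ ib\le\phi(X)<(i+1)b)$. Suppose that $X\in G$ and $0\le\phi(X)-\phi(X')\le b$. Then replacing $X$ by $X_a$ lowers $\operatorname{sign}(\phi(X)-\phi(X'))$ by at least one. By symmetry,
$$\mathbb E[g(X)-g(X_a)]\ge\tfrac12\mathbb P\big(X,X'\in G,\ |\phi(X)-\phi(X')|\le b\big)\ge\tfrac12\sum_i\pi_i^2 .$$
The probability in (i) is at most
$$\sum_{|i-k|\le\lceil\delta/b\rceil}\pi_i\pi_k\le\frac{5\delta}b\sum_i\pi_i^2\le\frac{10\delta}\beta\cdot\frac{\mathbb E[g(X)-g(X_a)]}a .$$
Letting $a\downarrow0$ proves (i).

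*Step 3.* Under the hypothesis of (ii), $\|z\|\le2dL$. The norm bound follows from
$$\|U_z\|_2^2=\|z\|^2+2d,\qquad\|V_z-U_z\|_2\le C(\|z\|^2+\sqrt d\|z\|)/\kappa .$$
Apply (2) to $w=\max\{\frac12,1+\langle x,z\rangle/\kappa\}$. The left side is at least $S/2$. The factor multiplying $g$ on the right equals $V_z$ where $\langle x,z\rangle>-\kappa/2$, and equals $U_z/2$ almost everywhere else. The latter region has probability at most $e^{-\kappa^2/(8\|z\|^2)}\le e^{-L^2/32}$. By Cauchy–Schwarz,
$$\mathbb E[gV_z]\le-S/2+CdLe^{-L^2/64}\le-S/2+e^{-L}.\qquad\blacksquare$$

### A.2 Proof of Lemma 2

We use Hoeffding's inequality [19] in the following form. The mean of $k$ samples in $[-1,1]$, drawn independently or without replacement, is within $\sqrt{2L/k}$ of its expectation except with probability $2e^{-L}$.

*Step 1.* Let $y_i=y(X_i,X_i')$ for a fixed function $y$ with values in $[-1,1]$. Define
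$$T_j(y)=\sum_{k<j}\omega_k\sum_{i\in I_k\setminus I_k'}y_i+\omega_j\sum_{i\in I_j}y_i,\qquad m_j=\omega_j|I_j'| .$$
Then $T_0(y)$ is the sample mean. The increment $T_{j+1}(y)-T_j(y)$ is $m_j$ times the difference between the means of $y$ over $I_{j+1}$ and over $I_j'$. It vanishes unless $|I_{j+1}|=4^{-j-1}n$.

Apply Hoeffding's inequality to each subsample, conditionally on everything drawn or observed before it. Except with probability $2(J+1)e^{-L}$,
$$|T_j(y)-\mathbb Ey|\le\eta:=\sqrt{2L/n}\,\Big(1+\sum_{k<J}2^{k+1}m_k\Big)\qquad\text{for all }j\le J.\tag{3}$$

*Step 2.* Let $y^{(j)}$ be the indicator of $|\phi(X)-\phi(X')|\le2^{-j}$, and apply (3) to each $y^{(j)}$. Validity gives $y^{(j)}_i=1$ on $I_j'$, so
$$m_j\le T_j(y^{(j)})\le2^{-j}\Lambda+\eta.\tag{4}$$
Substituting into the definition of $\eta$ gives
$$\eta\le\sqrt2L^{-3/2}2^{-J}\big(1+2J\Lambda+2^{J+1}\eta\big).$$
Since $J<L$ and $L$ is large, $\eta\le2^{-J}(1+\Lambda)$.

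*Step 3.* By Gaussian hypercontractivity, $\mathbb P(|w(X)|>W)\le e^{-2L}$ for $W=CL^{3/2}\|w\|_2$. We may therefore assume that $|w(X_i)|\le W$ for all $i$. Apply (3) to
$$y=W^{-1}\operatorname{sign}(\phi(X)-\phi(X'))\,w(X)\,\mathbf 1\{|w(X)|\le W\}.$$
By Cauchy–Schwarz, $|W\mathbb Ey-\mathbb E[gw]|\le e^{-L}\|w\|_2$.

The sums $\widehat{\mathbb E}[w]$ and $WT_J(y)$ differ only at pairs that were answered wrongly or are undecided at level $J$. All such pairs have $y^{(J)}_i=1$, so the difference is at most $2WT_J(y^{(J)})$. By (3) and (4), the total error is at most
$$5W2^{-J}(1+\Lambda)+e^{-L}\|w\|_2\le L^22^{-J}(1+\Lambda)\|w\|_2 .$$
The excluded events have total probability at most $Cne^{-L}$. $\blacksquare$

## B Preliminaries for the Upper Bounds

Each upper bound is proved for an accuracy $\varepsilon\ge MR/N$, which appears only in the analysis. We show that the expected error is at most $14\varepsilon$. Every point of $Q$ has error at most $2MR$, so we may assume $\varepsilon\le MR$. On $Q$ put $F=\varepsilon+f-f^*$.

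**Targets.** Let
$$z_0=\Big(1-\frac\varepsilon{2MR}\Big)x^*,\qquad r_0=\frac{\varepsilon r}{4MR}\ge\frac r{4N},\qquad Z=\{z_0\pm r_0e_i:1\le i\le d\}.$$
By convexity, the ball of radius $2r_0$ around $z_0$ lies in $Q$, and $f\le f^*+\varepsilon$ on it. The convex hull of $Z$ contains the ball of radius $r_0/\sqrt d$ around $z_0$.

**Failures.** We apply Lemma 2 to an ideal tester that replaces every invalid answer by the true sign. In both proofs, the ideal and real runs coincide unless a call of $\mathsf{Test}$ fails or a sample leaves the set $G$ specified there. The exceptional events below have total probability at most $(2dN)^Ce^{-L}\le1/(2N)$. They contribute at most $\varepsilon$ to the expected error, and we exclude them from now on.

**Selection.** Suppose that some candidate has $F\le5\varepsilon$, and that tournament tests are correct whenever the values of $\log F$ differ by more than $1/L$. There are at most $L$ rounds, so the winner has $F\le5e\varepsilon$. Including failures, the expected error is at most $14\varepsilon$. It remains to check these two conditions and the query count.

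## C Proof of Theorem 1

*Step 1: parameters.* The bound is trivial if $N<dL^8$. Otherwise the iterations use at most $dL\cdot36L(J+1)4^JL^4$ queries, and the tournament uses at most $9dL^24^J$. The sum is at most $N$. Put
$$\Gamma=2^J/L^4\ge\frac{\sqrt{N/d}}{2L^8},\qquad\varepsilon=\min\Big\{\frac{\bar MR}\Gamma,\ \frac{\bar M^2}{\mu\Gamma^2}\Big\}\ge\frac{\bar MR}N .$$
An expected error of $14\varepsilon$ proves the theorem.

For $x,y\in Q$ let $F_+=\max\{F(x),F(y)\}$. Strong convexity gives
$$\|x-y\|\le\min\big\{2R,\ 2\sqrt{2F_+/\mu}\big\}\le3F_+\Gamma/\bar M.\tag{5}$$
If the values of $\log F$ differ by more than $1/L$, then $|\Delta|\ge F_+/(2L)$. Also $\Gamma\ge1$, because $\varepsilon\le MR$. The advantage is thus at least $1/(12L\Gamma)\ge2^{-J}$, as the tournament requires.

*Step 2: validity.* Consider an iteration with $Z\subset K$ and $\Delta_c:=f(c)-f^*\ge4\varepsilon$. Extend $f$ to a convex $M$-Lipschitz function on $\mathbb R^d$, and set
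$$\phi(x)=\frac{\max\{f(c+hx),\ f^*+2\varepsilon\}}{hL\bar M},\qquad G=\mathbb B(L\sqrt d/2).$$
We have $\mathbb P(X\notin G)\le e^{-2L}$, so a sample outside $G$ is an exceptional event.

The Minkowski–Radon inclusion $K-K\subseteq(d+1)(K-c)$ shows that $K$ contains the ball of radius $r_0/d^{3/2}$ around $c$. Hence $c+hG\subset Q$, and $f\ge f(c)-\varepsilon$ on this set. Two of its points are at most $hL\sqrt d$ apart. A gap of $2^{-j}$ in $\phi$ therefore gives an advantage of at least $2^{-j-1}$. The tester is valid on $G\times G$.

*Step 3: targets are retained.* Fix $z\in Z$ and put $\tilde z=(z-c)/h$. By convexity, Lemma 1 applies to $\tilde z$ with $a_0=\frac12$ and
$$\beta=\frac{\Delta_c}{2hL\bar M}\ge160d^2.$$
The function $\phi$ is $1/L$-Lipschitz, so the Gaussian Poincaré inequality gives $\mathbb E(\phi(X)-\phi(X'))^2\le2/L^2$. The probability in Lemma 1(i) with $\delta=1$ is then at least $\frac12$, whence $S\ge\beta/20$. The same lemma gives $1+\Lambda\le2+10S/\beta\le50S/\beta$. Moreover,
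$$\mathbb E[g\langle x,\tilde z\rangle]=-S+\mathbb E[g\chi]\le-S+\sqrt{2d}\le-\tfrac34S .$$
By Lemma 2 and (5), the error in estimating this expectation is at most
$$100L^32^{-J}S\,\frac{\bar M\|z-c\|}{\Delta_c}\le\frac{CS}L .$$
Thus $\langle\widehat{\mathbb E}[x],z-c\rangle<0$. The cut is nontrivial and retains $Z$.

*Step 4: termination.* A cut through the centroid retains at most a fraction $1-1/e$ of the volume [20]. While $Z\subset K$, the volume is at least $(r_0/(R\sqrt d))^d$ times its initial value. So $\Delta_c\ge4\varepsilon$ cannot hold in all $dL$ iterations, and some centroid has $F\le5\varepsilon$. $\blacksquare$

## D Upper Bound for Preference Oracles

### D.1 Auxiliary lemmas

A point $z$ *survives* if $z\in K$ and $q(z)\le0$ for all $q\in\mathcal Q$. Let $\Phi$ be the value of (P). The initial constraints give $\|c\|^2+\operatorname{tr}\Sigma\le R^2$ and $A\preceq RI$. Hence $\Phi\le3d\log R$, and the maximum is attained whenever (P) is feasible.

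**Lemma 3.** *If all points of $Z$ survive, then $\Phi>3d\log R-dL$, and every $z\in Z$ has $\|z\|^2\le4d\kappa$ in local coordinates.*

*Proof.* The uniform law on $Z$ shows that $(c,\Sigma,A)=(z_0,\ r_0^2I/d,\ r_0I/\sqrt d)$ is feasible. Its value is $3d\log(r_0/\sqrt d)$, which proves the first claim.

Let $(Y,A)$ be optimal and put $\zeta=(1,z)$. The pair $((1-a)Y+a\zeta\zeta^\top,\ (1-a)A)$ is feasible for $0\le a<1$. The derivative of the objective at $a=0$ is
$$\zeta^\top Y^{-1}\zeta-(d+1)-d=(z-c)^\top\Sigma^{-1}(z-c)-2d .$$
It must be nonpositive, which is the second claim. $\blacksquare$

**Lemma 4.** *Every iteration lowers $\Phi$ by at least $L^{-6}$, whatever the values of $v$, $H$ and $u$.*

*Proof.* Put $\theta=L^{-3}$. Let $(Y,A)$, with center $c$, be the old optimum. Suppose that $(Y',A')$, with center $c'$, is feasible for the new program and has value at least $\Phi-\theta^2$.

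The matrix $\bar Y=(Y+Y')/2$ satisfies the old quadratic constraints and has center $\bar c=(c+c')/2$. Let $\bar c+A''\mathbb B(1)$ be any ellipsoid in the old set $K$. Optimality gives
$$\log\frac{\det\bar Y}{\sqrt{\det Y\det Y'}}+\log\frac{\det A''}{\sqrt{\det A\det A'}}\le\frac{\theta^2}2.\tag{6}$$
The first term is nonnegative by concavity. Both terms are affine invariant.

*Step 1: the ellipsoids.* Choose coordinates in which $A=I$ and $A'=D$ is diagonal, and put $e=(c'-c)/2$. The choice $A''=(I+D)/2$ is admissible. For it, the second term of (6) is $\sum_i\log\frac{1+D_{ii}}{2\sqrt{D_{ii}}}$, a sum of nonnegative terms. Hence $D\succeq I/2$, and the first term of (6) is at most $\theta^2/2$.

Next we use the argument of [16]. The support function $h$ of $K-\bar c$ satisfies
$$h(\xi)+\langle e,\xi\rangle\ge\|\xi\|,\qquad h(\xi)-\langle e,\xi\rangle\ge\|D\xi\|.$$
Multiplying gives $h(\xi)^2\ge\xi^\top(D+ee^\top)\xi$. So $A''=(D+ee^\top)^{1/2}$ is also admissible, and (6) yields $\log(1+e^\top D^{-1}e)\le\theta^2$. Therefore $\|D^{-1}e\|\le C\theta$, that is, $c'-c\in C\theta A'\mathbb B(1)$.

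Return to local coordinates, where $c=0$. The last inclusion gives
$$|\langle v,c'\rangle|\le C\theta\|A'v\|.\tag{7}$$

*Step 2: the moments.* Let $y_i$ be the eigenvalues of $Y^{-1/2}Y'Y^{-1/2}$. The first term of (6) equals $\sum_i\log\frac{1+y_i}{2\sqrt{y_i}}$, so $\sum_i(y_i-1)^2\le C\theta^2$. In local coordinates $Y=\operatorname{diag}(1,2\kappa I)$. Writing $P=\Sigma'+c'c'^\top$, we obtain
$$\|P/(2\kappa)-I\|_F\le C\theta,\qquad\|c'\|\le C\theta\sqrt\kappa.\tag{8}$$

*Step 3: contradiction.* The new quadratic constraint reads
$$\langle v,c'\rangle-\operatorname{tr}H+\big(\operatorname{tr}(HP)+\langle u,c'\rangle\big)/\kappa\le0 .$$
By (8), $\|H\|_F\le B$ and $\|u\|\le B\sqrt\kappa$, it implies
$$\langle v,c'\rangle+\operatorname{tr}H\le C\theta B .$$
The new linear constraint reads
$$\langle v,c'\rangle+\|A'v\|-\operatorname{tr}H\le-B/L^2 .$$
Adding the last two inequalities cancels the trace:
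$$2\langle v,c'\rangle+\|A'v\|\le(C\theta-L^{-2})B<0 .$$
By (7) the left side is nonnegative, a contradiction. $\blacksquare$

### D.2 Proof of Theorem 2

*Step 1: queries and tests.* No queries are made if $\gamma>1$, so let $\gamma\le1$. Since $n\le4d^2L^{14}$, the iterations use at most
$$dL^7\cdot9L(J+1)n/\gamma^2\le36d^3L^{23}/\gamma^2$$
queries. The tournament uses at most $72d^3L^{24}/\gamma^2$. The total is at most $N$. Each level and each tournament round is one batch.

Condition (1) implies $\gamma\le1$. Put $\varepsilon=\max\{dL^{13}\tau,MR/N\}$. By (1),
$$\psi(s\varepsilon)\ge\gamma s\qquad\text{for }2^{-J}\le s\le1.$$
On $Q$, a gap of $s$ in $\log F$ implies $|\Delta|\ge s\varepsilon$. So the tests of Algorithm 3 are valid for $\log F$ on $Q$, and the tournament is accurate enough.

*Step 2: extension.* For $x\notin Q$ define
$$F(x)=6MR\big(1+\operatorname{dist}(x,Q)/r_0\big).$$
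Since $F\le3MR$ on $Q$, the comparisons made without queries are exact for $F$. We claim that for $z\in Z$, $x\in\mathbb R^d$ and $0\le a\le1$,
$$F(x_a)\le\max\{4\varepsilon,\ (1-a/2)F(x)\}.\tag{9}$$
There are three cases.

- If $x\in Q$, the claim follows from $F(x_a)\le(1-a)F(x)+2a\varepsilon$.
- If $x\notin Q$ and $x_a\in Q$, then $F(x_a)\le3MR\le F(x)/2$.
- If both points lie outside $Q$, we use $z+\mathbb B(r_0)\subseteq Q$. It gives $\operatorname{dist}(x_a,Q)\le(1-a)\operatorname{dist}(x,Q)-ar_0$, so $F(x_a)\le(1-a)F(x)$.

*Step 3: the signal.* Consider an iteration before which all of $Z$ survives. In local coordinates put
$$\phi=\log\max\{F,4\varepsilon\},\qquad G=\{F>5\varepsilon\}.$$
A sample outside $G$ lies in $Q$ and is the candidate we seek. If $\mathbb P(X\notin G)>L/n$, one is drawn except with probability $e^{-L}$. Assume therefore that $\mathbb P(X\notin G)\le L/n$. The tester is valid on $G\times G$, so the real run equals the ideal run unless such a candidate is drawn.

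Fix $z\in Z$. By (9), Lemma 1 applies with $\beta=\frac12$ and $a_0=\frac25$. In the original coordinates, a sample has mean squared distance at most $R^2/(2\kappa)$ from $c$. So with probability at least $\frac12$, both points of a pair belong to $G$ and represent points of $\mathbb B(2R)$. On that ball $\phi$ varies by at most $L$. Lemma 1(i), used with $\delta=L$ and with $\delta=2^{-j}$, now gives
$$S\ge\frac1{40L},\qquad1+\Lambda\le2+20S\le CLS .$$

*Step 4: targets survive.* Since $2^J\ge dL^5$, Lemma 2 gives
$$\big|\widehat{\mathbb E}[w]-\mathbb E[gw]\big|\le\frac{CS}{dL^2}\|w\|_2.\tag{10}$$
We apply this to $U_z$, to $V_z$, and to the entries of $xx^\top-I$ and of $(1-\chi)x$.

Because $|g|\le1$, Cauchy–Schwarz gives
$$\|\mathbb E[g(xx^\top-I)]\|_F\le\sqrt2,\qquad\|\mathbb E[g(1-\chi)x]\|\le\sqrt{2d+1}.$$
The entries of $xx^\top-I$ and $(1-\chi)x$ have norms at most $\sqrt2$ and $C\sqrt d$, respectively. Hence (10) implies $B\le C(1+S)\le CLS$.

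By Lemma 3 and Lemma 1(ii), the errors in (10) for $U_z$ and $V_z$ are at most $S/4$. Consequently,
$$\ell(z)\le-\tfrac34S\le-B/L^2,\qquad q(z)\le-\tfrac14S+e^{-L}\le0 .$$
Thus every point of $Z$ survives the iteration.

*Step 5: termination.* All of $Z$ survives initially. If no sample ever had $F\le5\varepsilon$, then $Z$ would survive all $dL^7$ iterations. Lemma 4 would give $\Phi\le3d\log R-dL$, contradicting Lemma 3. So some candidate has $F\le5\varepsilon$, and Appendix B completes the proof. $\blacksquare$

## E Proof of Theorem 3

*Step 1: a hidden direction.* Put $D=\sqrt{d/\nu}\ge6$. For a unit vector $w$ define
$$h_0(x)=\max_{\|y\|\le4}\big\{\langle y,x\rangle-\tfrac12\|y\|^2\big\},$$
$$h_w(x)=\max_{\|y\|\le4}\big\{\langle y,x\rangle-\max\{\tfrac12\|y\|^2,\ 1+D\langle y,w\rangle\}\big\}.$$
Both functions are convex and $4$-Lipschitz. Moreover $h_0\ge0$, $h_w\le h_0$ and $h_w(Dw)\le-1$.

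Call $x$ *typical* if $|\langle x,w\rangle|\le\|x\|/D$. For a uniformly random $w$, a fixed point is atypical with probability at most $2e^{-\nu/2}$. We claim that typical points satisfy
$$0\le h_0(x)-h_w(x)\le8/D^2\le\tfrac14.\tag{11}$$

If $\|x\|\ge3$, the maximizer for $h_0$ is $y=\min\{\|x\|,4\}\,x/\|x\|$. It satisfies $1+D\langle y,w\rangle\le1+\|y\|\le\|y\|^2/2$, so $h_w(x)=h_0(x)$.

If $\|x\|<3$, take $y=x-(\langle x,w\rangle+1/D)w$. Then $\|y-x\|\le4/D<1$ and $1+D\langle y,w\rangle=0$. Hence $h_w(x)\ge h_0(x)-\|y-x\|^2/2$, which proves (11).

*Step 2: objectives.* Let $\varepsilon$ be the minimum in the theorem, and put $\rho=8\varepsilon/M$. Define
$$f_w(x)=\tfrac\mu2\|x\|^2+\varepsilon h_w(x/\rho),$$
and define $f_0$ from $h_0$ in the same way. These functions belong to $\mathcal F_\mu^M$. The choice of $\varepsilon$ ensures $\rho D\le r$ and $\mu\rho^2D^2/2\le\varepsilon/4$. Thus $\min_Qf_w\le-3\varepsilon/4$. By (11), every typical point has error at least $\varepsilon/2$.

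*Step 3: oracles.* Let $\bar\psi(t)=\operatorname{sign}(t)\max\{\psi(|t|),0\}$, with $\bar\psi(0)=0$. For a queried pair, let $t$ and $t_0$ be its gaps under $f_w$ and $f_0$. The oracle for $f_w$ answers with mean
$$\begin{cases}\bar\psi(2t_0)&\text{if }|t-t_0|\le|t_0|/2,\\ \bar\psi(t)&\text{otherwise.}\end{cases}$$
It has margin $\psi$, because in the first case $2t_0$ has the sign of $t$ and $|2t_0|\ge|t|$. Let $P_w$ be the law of the transcript under this oracle. Let $P_0$ be its law when the mean is always $\bar\psi(2t_0)$.

For two typical points, $|t-t_0|\le8\varepsilon/D^2\le\tau/4$. The two means can then differ only if $|t_0|<\tau/2$, in which case $|t|<\tau$. They therefore differ by at most $1/(8\sqrt N)$.

*Step 4: information.* For laws on $\{\pm1\}$ with means $a,b\in[-\frac12,\frac12]$, the Kullback–Leibler divergence is at most $\frac43(a-b)^2$. Under $P_0$ the queries are independent of $w$. The chain rule gives
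$$\mathbb E_w\operatorname{KL}(P_0\|P_w)\le\frac43N\Big(\frac1{64N}+4e^{-\nu/2}\Big)=\frac1{24}.$$
By Pinsker's and Jensen's inequalities, the average total variation distance is below $1/6$. Under $P_0$ the output is typical with probability at least $127/128$. Under $P_w$ it is therefore typical with probability at least $\frac12$, on average over $w$. For some $w$ the expected error is at least $\varepsilon/4$. $\blacksquare$

## F Proof of Corollary 1

Present each pair in random order, and negate the answer when the order is reversed. This removes $b$ and preserves the remainder bound. Put $T_1=\min\{T_0,(\lambda/(2K_0))^{1/q}\}$. For $|\Delta|\le T_1$ the advantage is at least $\lambda|\Delta|/2$.

Choose an integer $k$ with $2MR/k\le T_0$ and $kK_0(2MR/k)^{1+q}\le\lambda T_1/8$. Split the segment between $x$ and $y$ into $k$ equal pieces, and compare the endpoints of a uniformly random piece. The gaps of the pieces sum to $\Delta$, so $kO/\lambda$ has mean within $T_1/8$ of $\Delta$. Averaging $O(L(1+k^2/(\lambda T_1)^2))$ copies estimates $\Delta$ to within $T_1/4$, except with probability $2e^{-L}$.

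Compute this estimate before every test in Algorithm 3. If its absolute value exceeds $T_1/2$, return its sign, which is correct. Otherwise $|\Delta|\le T_1$, and we run the usual test. The modified tests have the same guarantees as under the margin $\min\{1,\lambda t/2\}$. The proof of Theorem 2 therefore applies with $\tau=2\sqrt{d/N}/\lambda$. There are $O(d^3L^{21})$ tests, so the extra queries number at most $N$ when $C'$ is large enough. $\blacksquare$
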